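\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prb}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\title{Regulating Competitive Multi-armed Bandit Games with Information Alone}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Agents that share resources of unknown quality have little reason to explore, because a good resource is crowded as soon as it becomes known. Li and Duan modeled this conflict as an $N$-player competitive multi-armed bandit (CMAB) game. They concluded that no informational mechanism bounds the efficiency loss, and turned to side-payments. We prove that the conclusion reverses when the players are Bayesian, the arms are independent, and the planner observes the outcomes of the pulls. For every prior, discount factor, and number of players and arms, a planner that only sends messages can induce an exact Nash equilibrium whose welfare is within an absolute constant factor of the social optimum. Concealment is essential: if all observations are published, the worst-case loss is $\Theta(\min\{N,1/(1-\rho)\})$ at discount factor $\rho$, even in the best equilibrium. Moreover, on any instance where publication loses a factor $R$, our Private Exploration with Delayed Disclosure (PEDD) mechanism attains a $1-\mathcal{O}(R^{-1/8})$ fraction of the optimum. Independence is also essential: with correlated arms, every informational mechanism can lose a factor $\Omega((N/\ln N)^{1/3})$.
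\end{abstract}

\section{INTRODUCTION}

Consider radio nodes that contend for channels of unknown quality. A node that probes an unfamiliar channel bears the whole cost of the attempt. If the channel is good and the others find out, the node keeps as little as a $1/N$ share of it. The access point sees which transmissions succeed and can advise the nodes, but it usually cannot bill them. How much can advice achieve?

Most work on multi-player bandits assumes cooperative players (e.g., \cite{rosenski}). For selfish players, \cite{boursier,xu} construct approximate equilibria with logarithmic regret. These guarantees are additive, and they become informative only when the horizon is long relative to the instance. The literature on strategic experimentation \cite{bolton,keller,heidhues,horner,branzei} studies exact equilibria, mostly with one risky arm and one safe arm. It shows that public observations cause free-riding and that private observations can help \cite{heidhues}. Hiding successes also helps in contests with monetary prizes \cite{halac}. When the arms are known, equal sharing loses a factor of at most $2$ \cite{vetta,kleinberg,xu}.

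Information design has been used to make short-lived agents explore \cite{kremer,mansour}, with guarantees whose constants depend on the prior. Closest to our mechanism, Barnea, Schlisselberg and Mansour \cite{barnea} sustain cooperation among long-lived agents with verifiable rewards by excluding deviators from shared information. Their agents do not compete for rewards, so a discovery is worth no less to its finder once it is shared.

Li and Duan \cite{liduan} combined long-lived players, learning and contention in the CMAB game. They obtained a price of anarchy that grows linearly in $N$, argued that no informational mechanism makes it finite, and designed side-payments instead. In their worst case, however, the players' initial estimates are far below the true means. This leaves open whether money is needed when beliefs are correct.

We therefore ask \emph{how much is lost by competition among correctly informed players}, and \emph{whether information alone can recover it}. Two difficulties arise.
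\begin{itemize}
\item \emph{The guarantee must be uniform.} Folk theorems \cite{maskin} fix a game and let the discount factor tend to one. Here the number of arms, the number of players and the time needed to learn an arm may all exceed the effective horizon.
\item \emph{Players learn while they obey.} A lucky explorer wants to keep its discovery. An unlucky one wants to search elsewhere. One that knows very many good arms cannot be punished, since the others cannot crowd all of them. An exact equilibrium must handle all three, however rarely they occur.
\end{itemize}

Our contributions are the following.
\begin{itemize}
\item \emph{Tight loss of transparency.} If observations are public, the worst-case loss is $\Theta(\min\{N,1/(1-\rho)\})$, for the best equilibrium as well as the worst (Theorem~\ref{thm:transparent}).
\item \emph{Constant loss without money.} For every independent prior, some informational mechanism has an exact equilibrium that gives every player a constant fraction of its equal share of the optimum (Theorem~\ref{thm:constant}). We know of no earlier guarantee for strategic exploration with contention that is uniform in the prior, the discount factor and $N$.
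\item \emph{Near-optimality where transparency fails.} As the loss of transparency grows, the welfare of our mechanism approaches the full optimum (Theorem~\ref{thm:near}).
\item \emph{A matching boundary.} With correlated arms, every informational mechanism can lose a factor polynomial in $N$ (Theorem~\ref{thm:correlated}).
\end{itemize}

The planner in our positive theorems observes rewards, as in \cite{kremer,mansour}, whereas the planner of \cite{liduan} observes only arm choices. For that weaker planner we prove only an approximate result (Proposition~\ref{prop:blind}). We borrow single-arm decomposition and Lagrangian balancing from approximation algorithms for Bayesian bandits \cite{guha,farias}, and trigger punishments from repeated games. The new step is to use one potential both as a lower bound on payoffs under transparency and as an upper bound on a deviator's payoff, and to cap the potential that any player accumulates.

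Section~\ref{sec:model} gives the model. Section~\ref{sec:transparent} analyzes transparency, and Section~\ref{sec:pedd} presents the mechanism. Section~\ref{sec:limits} examines the assumptions, and Section~\ref{sec:conclusion} concludes. Table~\ref{tab} collects the notation.

\section{SYSTEM MODEL AND PROBLEM FORMULATIONS}\label{sec:model}

\subsection{Competitive Reward Learning Model}

There are $N\ge2$ players, $K\ge N$ arms, and time slots $t=0,1,\dots$. The means $\mu_k\in[0,1]$ are drawn once from a common prior. \emph{Except in Theorem~\ref{thm:correlated}, they are independent}, with arbitrary marginals. Given the means, the rewards $r_k(t)$ are independent Bernoulli$(\mu_k)$ variables.

In each slot the players choose arms simultaneously. As in \cite{liduan}, each chosen arm $k$ is pulled by one uniformly random player among those who chose it. That player receives and observes $r_k(t)$, and the others receive nothing. Every player observes how many players chose its arm.

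A player's payoff is $(1-\rho)$ times its expected $\rho$-discounted reward, where $\rho\in(0,1)$. We write $T=1/(1-\rho)$. \emph{Welfare} is the sum of the payoffs. Let $m_k(t)$ be the posterior mean of $\mu_k$ given all pulls before slot $t$. For a vector $m$, let $m(A)=\sum_{k\in A}m_k$, and let $W(m)$ be the sum of its $N$ largest entries.

\begin{table}[t]
\caption{Main notation}\label{tab}
\centering
\begin{tabular}{|c|l|}\hline
$T$ & Effective horizon $1/(1-\rho)$\\\hline
$V^*$ & Socially optimal welfare\\\hline
$W(m)$ & Sum of the $N$ largest posterior means\\\hline
$\phi_k(t)$ & Potential of arm $k$ at the start of slot $t$\\\hline
$\theta,\ c$ & Threshold and sampling charge in \eqref{eq:theta}\\\hline
$\varepsilon$ & Efficiency guaranteed by transparency\\\hline
$\sigma$ & Disclosure time, with $\Prb(\sigma\ge t)=\gamma^t$\\\hline
$Q_j$ & Discounted output of team $j$\\\hline
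\end{tabular}
\end{table}

\subsection{Problem Formulations}

The benchmark $V^*$ is the largest welfare of a policy that controls all players and sees all pulls. We assume $V^*>0$.

\begin{definition}[Informational mechanism]
The planner observes all past choices and pulls. Before each slot it sends each player a private message, following a randomized rule announced in advance. It makes no payments and cannot restrict choices. The mechanism is \emph{transparent} if every message includes all past choices and pulls. \emph{Full disclosure} is the transparent mechanism that sends nothing else.
\end{definition}

An \emph{equilibrium} is an exact Nash equilibrium of the induced game, against arbitrary history-dependent deviations. Its \emph{loss} is $V^*$ divided by its welfare. Full disclosure has an equilibrium for every prior, because a multistage game with finitely many actions and outcomes per stage and bounded discounted payoffs has one \cite{levine}. Our goal is to minimize the loss over mechanisms and their equilibria.

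\section{ANALYSIS OF TRANSPARENT MECHANISMS}\label{sec:transparent}

\subsection{Fair Shares and Potentials}

We begin with a standard fact about one slot of equal sharing (cf.\ \cite{kleinberg,xu}). Let $x_k$ be the number of other players on arm $k$.

\begin{lemma}\label{lem:static}
Fix posterior means $m$.
(a) A player has a randomized choice that earns at least $W(m)/(2N)$ against every placement of the others.
(b) Some placement of the others has $m_k/(1+x_k)\le W(m)/N$ for all $k$.
\end{lemma}

Appendix~A contains the proof. A player's bargaining position is thus governed by how large it can make $W$ through its own sampling. To measure this, fix $\theta,c>0$ and define the \emph{potential} of an arm in a given posterior state by
\[
\phi^{\theta,c}=\sup_\tau\E\big[(m_\tau-\theta)^+-c\tau\big].
\]
Here $\tau$ ranges over stopping rules for sampling that arm, and $m_\tau$ is the posterior mean at stopping.

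The \emph{$(\theta,c)$-search} takes a list of arms in order. It samples the current arm while $\phi^{\theta,c}>(m-\theta)^+$. It then \emph{accepts} the arm if $m>\theta$, \emph{rejects} it otherwise, and moves to the next arm.

\begin{lemma}\label{lem:potential}
Write $\phi_k=\phi_k^{\theta,c}$.

(a) In every state, $(m_k-\theta)^+\le\phi_k\le m_k$. One sample of arm $k$ raises $\phi_k$ by at most $c$ in expectation. Hence a policy that pulls at most $\ell$ arms per slot earns from a set $\mathcal U$ of arms, in slot $t$, an expected reward of at most
\begin{equation}\label{eq:slot}
\ell\theta+\sum_{k\in\mathcal U}\phi_k(0)+c\ell t.
\end{equation}

(b) Interrupt a search at a stopping time, after $\nu$ samples with $\E\nu<\infty$. Let $\alpha$ be the number of accepted arms. Let $A$ consist of these arms and the arm under test, if there is one. Then
\begin{equation}\label{eq:search}
\E\,\mu(A)\ge\sum_k\Prb(k\text{ reached})\,\phi_k(0)+\theta\,\E\alpha+c\,\E\nu.
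\end{equation}

(c) For $b,J>0$ and any $\mathcal U$ of positive total prior mean, a unique $\theta>0$ satisfies $\sum_{k\in\mathcal U}\phi_k^{\theta,b\theta}(0)=J\theta$.
\end{lemma}

The proof, in Appendix~B, follows the amortized analysis of \cite{guha}. From now on we fix $a=\rho^{-3}-1$ and define $\theta,c,\phi_k$ and $\varepsilon$ by
\begin{equation}\label{eq:theta}
c=aN\theta,\qquad \sum_{k=1}^K\phi_k(0)=N\theta,\qquad \varepsilon=\frac{N\theta}{3V^*}.
\end{equation}
Since $aT\le3/\rho^3$, we have $aT\le3.06$ whenever $T\ge166$.

\subsection{Loss Analysis}

\begin{proposition}\label{prop:secure}
In every equilibrium of every transparent mechanism, each player earns at least $W(m(0))/(2N)$ and at least $\theta/3$. In particular, welfare is at least $\varepsilon V^*$. Moreover, $1/\varepsilon\le6T$, and $1/\varepsilon\le6+10N$ if $T\ge166$.
\end{proposition}

Appendix~C proves this by letting a player search for a random time and then claim its fair share. The resulting bound has the right order.

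\begin{theorem}\label{thm:transparent}
Every equilibrium of every transparent mechanism has loss $\mathcal O(\min\{N,T\})$. Conversely, for all $N$, $\rho$ and $R<NT/(N+T-1)$, there is an independent prior on which every equilibrium of every transparent mechanism has loss greater than $R$.
\end{theorem}

The proof is in Appendix~D. The last player to explore would have to share its discovery with everybody, so nobody is willing to be last. A similar unraveling occurs in \cite{keller,heidhues}. Thus a loss close to $N$ arises even with correct beliefs and patient players.

\section{PRIVATE EXPLORATION WITH DELAYED DISCLOSURE (PEDD) MECHANISM}\label{sec:pedd}

If $\varepsilon\ge1/1000$, full disclosure already has constant loss. Suppose that $\varepsilon<1/1000$, so that $T>166$ and $N\ge100$ by Proposition~\ref{prop:secure}. A small $\varepsilon$ means that a player who explores alone, and is followed by the others, earns little. Exclusion from information is then a strong threat.

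We first remove the temptation to grab an obviously good arm for one slot. Call arm $k$ \emph{guarded} if $m_k(0)>T\theta$, and station $x_k=\lceil m_k(0)/(T\theta)\rceil-1$ players on it as \emph{guards}. A guarded arm has $\rho\, m_k(0)\le m_k(0)-\theta\le\phi_k(0)$. Therefore
\begin{equation}\label{eq:guards}
\sum_{k\text{ guarded}}m_k(0)\le\frac{N\theta}{\rho},\qquad \sum_{k\text{ guarded}}x_k\le\frac{N}{T-1}.
\end{equation}

\begin{definition}[Exploration plan]\label{def:plan}
A $(B,M,d)$-plan, with $M\ge T\theta$, divides the other players into teams of fewer than $d$ members. The teams receive disjoint nonempty \emph{territories} $\mathbb K_j$ of unguarded arms. In each slot, team $j$'s policy lists one \emph{seat} in $\mathbb K_j$ per member, with repetitions allowed. It uses only earlier pulls in $\mathbb K_j$ and its own independent coins. It maintains a growing set $L_j(t)\subseteq\mathbb K_j$ of \emph{held} arms, each of which gets a seat in every slot from $t$ on. At all times:

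(P1) the arms of $\mathbb K_j\setminus L_j(t)$ have total potential at most $B$;

(P2) each of them has $m_k(t)\le M$, unless it gets all of the team's seats in slot $t$.
\end{definition}

Condition (P1) keeps every player punishable. Algorithm~\ref{alg} turns a plan into a mechanism.

\begin{algorithm}[t]
\caption{PEDD mechanism}\label{alg}
\begin{algorithmic}[1]
\STATE \textbf{Input:} a plan and $\gamma\in(0,1)$.
\STATE Secretly draw $\sigma\in\{0,1,\dots\}$ with $\Prb(\sigma\ge t)=\gamma^t$.
\STATE \textbf{Step 1: Private exploration.} In slots $t<\sigma$, recommend to each guard its arm. Match each team's seats to its members uniformly at random, and tell each member only its own seat.
\STATE \textbf{Step 2: Disclosure.} If everyone obeyed, run full disclosure from slot $\sigma$ on.
\STATE \textbf{Step 3: Exclusion.} If a player disobeys in a slot $t<\sigma$, cancel Steps 1 and 2 and send it no further messages. Let $\hat m$ be the posterior means given only the pulls in its territory (or on its guarded arm) before $t$, and the rewards of the arms it chooses from $t$ on. In every later slot, recommend to the others the placement of Lemma~\ref{lem:static}(b) for the current $\hat m$.
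\end{algorithmic}
\end{algorithm}

In the \emph{obedient profile}, players follow all recommendations. After disclosure they play a fixed equilibrium of the full-disclosure game whose prior is the posterior at $\sigma$. Let $f_j(s)$ be the expected total mean of the distinct arms that team $j$ pulls in slot $s$ if Step~1 runs forever. Put
\[
\beta=\rho\gamma,\quad \omega=\frac{1-\gamma}{1-\beta},\quad Q_j=(1-\beta)\sum_{s\ge0}\beta^sf_j(s).
\]

\begin{lemma}\label{lem:enforce}
The obedient profile is an equilibrium if, for every team $j$,
\begin{align}
\frac{\beta}{1-\beta}&\ge d+\frac{d^2T}{N},\label{eq:C1}\\
\frac{\omega}{2N}\sum_{i\ne j}Q_i&\ge\frac{M}{\rho T}+d\Big(5.06\,\theta+\frac BN\Big).\label{eq:C2}
\end{align}
Each player then earns at least $\frac{\omega}{2N}\sum_iQ_i$, and welfare is at least $\gamma\frac{1-\rho}{1-\beta}\sum_iQ_i$.
\end{lemma}

Appendix~E gives the proof. Condition \eqref{eq:C1} makes a lucky player prefer to keep using its held arms in secret. Condition \eqref{eq:C2} makes an unlucky player wait for the other teams' discoveries. This incentive does not fade, because $\sigma$ is memoryless and one team's bad luck says nothing about the other territories.

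\begin{theorem}\label{thm:constant}
For every independent prior and all $N$, $K$ and $\rho$, some informational mechanism has an equilibrium in which every player earns at least $V^*/(1000N)$. Full disclosure does so if $\varepsilon\ge1/1000$. Otherwise PEDD gives every player at least $V^*/(22N)$.
\end{theorem}

The proof, in Appendix~F, uses one-player teams. Each searches its territory and settles when it finds a good arm or has accumulated too much potential. We have not optimized the constant. Larger teams remove almost all of the loss when $\varepsilon$ is small.

\begin{theorem}\label{thm:near}
There is an absolute constant $C$ such that, for every independent prior and all $N$, $K$ and $\rho$, some informational mechanism has an equilibrium of welfare at least $(1-C\varepsilon^{1/8})V^*$. In particular, if some equilibrium of some transparent mechanism has loss $R$, this welfare is at least $(1-CR^{-1/8})V^*$.
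\end{theorem}

Appendix~G proves this by splitting the socially optimal policy into independent single-arm processes, which the teams serve. On the instances of Theorem~\ref{thm:transparent}, as $N$ and $T$ grow, concealment thus lowers the loss from $\Theta(\min\{N,T\})$ to $1+o(1)$.

\section{ROLE OF THE ASSUMPTIONS}\label{sec:limits}

Theorem~\ref{thm:constant} fails without independence, even though the planner sees every pull.

\begin{theorem}\label{thm:correlated}
For every large $N$, there are a correlated prior and a discount factor for which every equilibrium of every informational mechanism has loss $\Omega((N/\ln N)^{1/3})$.
\end{theorem}

In the instance of Appendix~H, learning requires nearly all players at once. Too few are then left to guard the known arms.

Finally, suppose that the planner observes only arm choices. Then we have an approximate version of our dichotomy, with a mechanism that asks for no reports.

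\begin{proposition}\label{prop:blind}
Let the arms be independent. Suppose that the game without a planner has an equilibrium of welfare $\varepsilon_0V^*$. Then a planner that observes only arm choices can induce a profile of welfare at least $V^*/3$, in which no player gains more than
\[
5\varepsilon_0V^*/N+(1-\rho)\max_km_k(0)
\]
by deviating. This is at most $7\varepsilon_0V^*/N$ if $T\ge N$ or if all arms have the same prior mean.
\end{proposition}

The proof is in Appendix~I.

\section{CONCLUSION}\label{sec:conclusion}

For Bayesian players and independent arms, a planner that observes outcomes needs no money to come within a constant factor of the social optimum. It does need to conceal information, and concealment is nearly optimal on the instances where transparency is worst. With correlated arms, no such guarantee is possible.

Our guarantees concern one Nash equilibrium of the mechanism, and we do not claim that its punishments are sequentially rational. It remains open whether Theorem~\ref{thm:constant} holds for sequential equilibria or for exact equilibria with unverifiable rewards. The best constant is also unknown.

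\appendix

\subsection{Proof of Lemma~\ref{lem:static}}

Assume $W=W(m)>0$, and let $A$ be a set of $N$ arms with the largest means.

(a) Choose $k\in A$ with probability $m_k/W$. By the Cauchy--Schwarz inequality, the expected reward is
\[
\frac1W\sum_{k\in A}\frac{m_k^2}{1+x_k}\ge\frac{W}{\sum_{k\in A}(1+x_k)}\ge\frac W{2N}.
\]

(b) Put $\lceil Nm_k/W\rceil-1$ players on each $k\in A$ with $m_k>0$. This uses fewer than $N$ players, and any remaining ones go anywhere. Arms outside $A$ already have $m_k\le W/N$. \qed

\subsection{Proof of Lemma~\ref{lem:potential}}

(a) Stopping at once gives the lower bound. The upper bound follows from $(m_\tau-\theta)^+\le m_\tau$ and $\E m_\tau=m$. If $\phi^+$ is the potential after one more sample, the Bellman equation reads
\[
\phi=\max\{(m-\theta)^+,\ \E\phi^+-c\}.
\]
Thus $\E\phi^+\le\phi+c$, with equality when $\phi>(m-\theta)^+$. By independence, sampling an arm changes no other potential. Any $\ell$ arms of $\mathcal U$ have total posterior mean at most $\ell\theta+\sum_{\mathcal U}\phi_k(t)$, and at most $\ell t$ samples precede slot $t$. This gives \eqref{eq:slot}.

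(b) Let $\nu_k$ count the samples of arm $k$. While $k$ is under test, $\phi_k-c\nu_k$ is a martingale. By optional stopping, the expected final potential of the reached arms is
\[
\sum_k\Prb(k\text{ reached})\phi_k(0)+c\,\E\nu.
\]
At the end, an accepted arm has $m_k=\phi_k+\theta$, a rejected arm has $\phi_k=0$, and the arm under test has $m_k\ge\phi_k$. Since $\E\mu(A)=\E m(A)$, \eqref{eq:search} follows.

(c) The map $\theta\mapsto\phi_k^{\theta,b\theta}(0)$ is a bounded supremum of convex nonincreasing functions. It is therefore continuous and nonincreasing on $(0,\infty)$. It tends to $m_k(0)$ as $\theta\to0$ and vanishes for $\theta\ge1$. \qed

\subsection{Proof of Proposition~\ref{prop:secure}}

Given the disclosed history, the other players' choices are independent of the means. So Lemma~\ref{lem:static}(a) earns at least $\E W(m(t))/(2N)$ in slot $t$. Since $W$ is convex, this is at least $W(m(0))/(2N)$.

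We use the following identity here and in Appendix~F. Let $\Prb(\sigma'\ge t)=\beta^t$, and let $\tau\in\{0,1,\dots,\infty\}$ be independent of $\sigma'$. Then $\E\min\{\sigma',\tau\}=\sum_{t\ge1}\beta^t\Prb(\tau\ge t)$, and so
\begin{equation}\label{eq:geom}
\Prb(\sigma'<\tau)=\frac{1-\beta}{\beta}\,\E\min\{\sigma',\tau\}.
\end{equation}

Take $\gamma=\rho^2$ and $\beta=\rho^3$. Then $(1-\beta)/\beta=a$ and $(1-\gamma)/(1-\beta)\ge2/3$. A player privately draws $\sigma$ with $\Prb(\sigma\ge t)=\gamma^t$. Before slot $\sigma$, it runs the $(\theta,c)$-search on all arms, stopping at the $N$-th acceptance. The search uses only the rewards of the arms that this player chooses, which are disclosed whoever pulls them. From slot $\sigma$ on, the player uses Lemma~\ref{lem:static}(a).

Let $A_t$ be the set of Lemma~\ref{lem:potential}(b) for an interruption at slot $t$. Since $|A_t|\le N$, the payoff is at least
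\[
\frac{1-\gamma}{2N}\sum_t\beta^t\,\E\mu(A_t)\ge\frac{\E\mu(A_{\sigma'})}{3N}.
\]
Let $\tau$ be the length of the uninterrupted search. By \eqref{eq:theta} and \eqref{eq:geom}, the three terms of \eqref{eq:search} are at least $N\theta$ times the probabilities that all arms are reached, that $N$ arms are accepted, and that $\sigma'<\tau$. One of these events always occurs. Hence $\E\mu(A_{\sigma'})\ge N\theta$, and the payoff is at least $\theta/3$.

Under any policy, at most $N(t+1)$ arms are pulled in slots $0,\dots,t$. Whether arm $k$ is among them is independent of $\mu_k$. So the expected reward in slot $t$ is at most $(t+1)W(m(0))\le2N\theta(t+1)$, which gives $V^*\le2N\theta T$. If $T\ge166$, then \eqref{eq:slot} gives $V^*\le2N\theta+cNT\le N\theta(2+3.06N)$. Both bounds on $1/\varepsilon$ follow. \qed

\subsection{Proof of Theorem~\ref{thm:transparent}}

The upper bound follows from Proposition~\ref{prop:secure}.

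For the lower bound, put $v=1-\rho+\rho/N=(N+T-1)/(NT)$. Fix $\delta>0$ and integers $H\ge1$ and $S>2(1+\delta)TN/\delta$. There are $NH$ risky arms, each of mean $1$ with probability $p$ and $0$ otherwise. There are $S$ safe arms of known mean $s=(1+\delta)pTv$. We let $p\to0$ with everything else fixed.

A policy can try $N$ new risky arms in each of the first $H$ slots and keep the first good one. Thus
\[
V^*\ge NpT(1-\rho^H)-\mathcal O(p^2).
\]
We show that, for small $p$, no risky arm is ever pulled in equilibrium. Welfare is then at most $Ns$, and the claim follows by taking $\delta$ small and $H$ large.

Suppose otherwise. Call a slot \emph{quiet} if no risky arm has paid before it. Let $i$ be the largest number such that, with positive probability, some player chooses an untried risky arm in a quiet slot after exactly $i$ risky arms have been tried. Fix a player $n$ and a slot $t$ for which this event $\mathcal E$ has positive probability, and condition on $\mathcal E$. Let $z$ be the expected number of distinct untried risky arms that the others choose in slot $t$.

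If all risky arms pulled in slot $t$ fail, then by maximality of $i$ no new one is ever tried. Player $n$'s continuation payoff is then at most $s$. If exactly one succeeds, the continuation welfare is at most $1+\mathcal O(p)$. Every other player recognizes this event from the disclosed history and can secure $1/N$ by staying on the good arm. So $n$ gets at most $1/N+\mathcal O(p)$. Two or more successes have probability $\mathcal O(p^2)$. Hence $n$'s payoff from slot $t$ on is at most
\[
(1-\rho)p+\rho s+\rho(z+1)p/N+\mathcal O(p^2).
\]

On $\mathcal E$, player $n$ could instead choose uniformly random safe arms, and move to a good arm if the others find one in slot $t$. This earns at least $s(1-N/S)+\rho zp/N-\mathcal O(p^2)$. The gain is at least
\[
(1-\rho)s-\frac{sN}{S}-pv-\mathcal O(p^2)\ge\frac{\delta pv}2-\mathcal O(p^2)>0,
\]
a contradiction. \qed

\subsection{Proof of Lemma~\ref{lem:enforce}}

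No deviation that starts after disclosure is profitable, because the disclosure subsumes all private information about the means. So consider a member of team $j$ whose first deviation is in a slot $t<\sigma$.

We condition on $\sigma>t$ and on the team's \emph{record}. This consists of its pulls before slot $t$, its coins and seats up to slot $t$, and the player's own coins. The record includes everything the player knows. It is independent of the means outside $\mathbb K_j$ and of the other teams' processes. Let $y=\sum_{k\in L_j(t)}m_k(t)$. Payoffs are measured from slot $t$.

\emph{Payoff from obeying.} In each later slot of Step~1, the random matching gives the player an expected reward of at least $y/d$. Disclosure occurs in slot $t+1+s$ with probability $(1-\gamma)\gamma^s$. By Proposition~\ref{prop:secure}, the player's continuation payoff is then at least $W(m(t+1+s))/(2N)$. The other teams pull at most $N$ arms in slot $s$, so the conditional expectation of this $W$ is at least $\sum_{i\ne j}f_i(s)$. Obeying thus earns at least
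\begin{equation}\label{eq:obey}
\frac{(1-\rho)\beta}{(1-\beta)d}\,y+\frac{\rho\omega}{2N}\sum_{i\ne j}Q_i.
\end{equation}

\emph{The slot of the deviation.} An arm outside $\mathbb K_j$ yields at most $T\theta\le M$ in expectation, by the choice of guards. A held arm of $\mathbb K_j$ yields at most $y$. Any other arm of $\mathbb K_j$ that differs from the player's seat yields at most $M$, by (P2).

\emph{Later slots.} The number of players that the deviator meets in slot $t$ may reveal something about another territory. Given the record and the chosen arm, this number has at most $d$ possible values. For each value, consider the continuation strategy that acts as if this value had been seen. Such a strategy is handed the chosen arm's reward in slot $t$, and it simulates the lottery for that pull. The deviator's actual continuation coincides with one of these strategies. Rewards are nonnegative, so its payoff is at most the sum of their payoffs.

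Under each such strategy, everything the player sees is determined by the record, the rewards of the arms it chooses, and independent coins. Given these data, the posterior means are exactly $\hat m$. By Lemma~\ref{lem:static}(b), its expected reward in a slot is at most
\[
W(\hat m)/N\le\theta+\frac1N\sum_k\hat\phi_k,
\]
where $\hat\phi_k$ is the corresponding potential. Before slot $t$, the sum is at most $N\theta+B+y$, by \eqref{eq:theta}, (P1) and $\phi_k\le m_k$. It then grows by at most $c$ per slot in expectation. Since $cT\le3.06N\theta$, deviating earns at most
\begin{equation}\label{eq:deviate}
(1-\rho)(M+y)+d\rho\Big(5.06\,\theta+\frac{B+y}N\Big).
\end{equation}
By \eqref{eq:C1}, the coefficient of $y$ in \eqref{eq:obey} is at least that in \eqref{eq:deviate}. By \eqref{eq:C2}, the same holds for the remaining terms.

\emph{Guards.} Treat the guards of arm $k$ as a team whose territory and held set are $\{k\}$. They can deviate only to other arms, so the term $(1-\rho)y$ disappears from \eqref{eq:deviate}. By \eqref{eq:guards} and \eqref{eq:C1}, the coefficient of $y$ under obedience is
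\[
\frac{1-\rho}{(1-\beta)x_k}\ge\frac{\rho}{(1-\beta)N}\ge\frac dN.
\]
The remaining terms are again covered by \eqref{eq:C2}.

Finally, the calculation behind \eqref{eq:obey}, made before slot $0$, shows that Step~2 gives each player at least $\frac\omega{2N}\sum_iQ_i$. Step~1 alone produces welfare at least $(1-\rho)\sum_s\rho^s\gamma^{s+1}\sum_if_i(s)$. \qed

\subsection{Proof of Theorem~\ref{thm:constant}}

We first describe the search in a form that Appendix~I also uses. Take $J$ players and a set $\mathcal U$ of at least $J$ arms with positive total prior mean. Let $\beta\in(0,1)$ and $B\in[N\theta,\infty]$. Put $b=(1-\beta)/\beta+c/B$. Choose $\lambda$ so that the potentials $\phi'_k=\phi_k^{\lambda,b\lambda}$ satisfy $\sum_{\mathcal U}\phi'_k(0)=J\lambda$.

Sort $\mathcal U$ by decreasing $\phi'_k(0)$ and deal it cyclically into $J$ lists. Player $j$ runs the $(\lambda,b\lambda)$-search on its list $\mathbb K_j$. It \emph{settles} forever on its current arm at the first of three events:
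\begin{itemize}
\item it accepts that arm;
\item it rejects the last arm of its list;
\item a pull makes $\sum_{\mathbb K_j}\phi_k>B$, which is checked before the search moves on.
\end{itemize}
Let $\Phi_j$ and $\Phi'_j$ be the initial totals of $\phi_k$ and $\phi'_k$ on $\mathbb K_j$.

\begin{lemma}\label{lem:solo}
We have $Q_j\ge\Phi'_j-\lambda\Phi_j/B$ and $\Phi'_j\le\lambda+\max_km_k(0)$.
\end{lemma}

\begin{proof}
Let $e_j$ be the value of $\phi'_k(0)$ for the first arm of list $j$. The value of each later arm is at most the average over the previous round of dealing. So $\Phi'_j-e_j\le\lambda$, which gives the second claim.

Let $\tau$ be the number of pulls before settling, and interrupt after $\nu=\min\{\sigma',\tau\}$ pulls, with $\sigma'$ as in \eqref{eq:geom}. The set $A$ is empty or consists of the player's seat in slot $\sigma'$. Hence $Q_j\ge\E\mu(A)$.

Let $\pi$ be the probability that some arm is not reached. This requires an acceptance, or $\sigma'<\tau$, or a total potential above $B$. By \eqref{eq:geom}, Lemma~\ref{lem:potential}(a) and Markov's inequality,
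\[
\pi\le\E\alpha+\frac{1-\beta}\beta\E\nu+\frac{\Phi_j+c\E\nu}B=\E\alpha+b\,\E\nu+\frac{\Phi_j}B.
\]
Now \eqref{eq:search} gives
\[
Q_j\ge e_j+(1-\pi)(\Phi'_j-e_j)+\lambda\pi-\lambda\Phi_j/B.
\]
The first claim follows from $\Phi'_j-e_j\le\lambda$.
\end{proof}

If $\varepsilon\ge1/1000$, the theorem follows from Proposition~\ref{prop:secure}. Otherwise $V^*>333N\theta$. Apply the construction to the $J\ge(1-1/165)N$ players who are not guards, and to the unguarded arms. There are at least $J$ such arms, and their total prior mean is positive by \eqref{eq:guards}. Take $\gamma=\rho^2$ and $B=2N\theta$, so that $b=1.5a\le4.59/T$.

Each player is a team, and it holds the arm on which it settles. Condition (P1) holds because a pull that takes the total above $B$ makes the pulled arm held. Rejected arms have mean at most $\lambda$, and unreached arms have mean at most $T\theta$. So this is a plan with $d=2$ and $M=\max\{\lambda,T\theta\}$.

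By \eqref{eq:guards}, and by \eqref{eq:slot} applied to $\phi'$,
\[
V^*\le1.01N\theta+6.59N\lambda.
\]
Hence $\theta\le\lambda/50$ and $V^*\le6.62N\lambda$. Lemma~\ref{lem:solo}, with $m_k(0)\le(N+1)\theta$ and $N\ge100$, gives
\[
\sum_{i\ne j}Q_i\ge(J-1.5)\lambda-(N+1)\theta\ge0.95N\lambda.
\]
Since $\omega\ge2/3$, the left side of \eqref{eq:C2} exceeds $0.31\lambda$. The right side is at most $0.021\lambda+2(7.06)\lambda/50<0.31\lambda$. Condition \eqref{eq:C1} holds because $1/a\ge T/3.06\ge2+4T/N$. By Lemma~\ref{lem:enforce}, the obedient profile is an equilibrium in which every player earns at least $0.31\lambda\ge V^*/(22N)$. \qed

\subsection{Proof of Theorem~\ref{thm:near}}

All hidden constants in this proof are absolute. It suffices to find $\eta_0,c_0>0$ such that welfare $(1-\mathcal O(\eta))V^*$ is attainable whenever $\eta\le\eta_0$ and $\varepsilon\le c_0\eta^8$. The theorem then follows with $\eta=(\varepsilon/c_0)^{1/8}$, since a large $C$ makes it vacuous for the remaining $\varepsilon$.

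By Proposition~\ref{prop:secure}, $N$ and $T$ are $\Omega(1/\varepsilon)$. We keep $J$, $b$, $\lambda$ and $\phi'$ from the proof of Theorem~\ref{thm:constant}. That proof shows $0.31N\lambda\le V^*\le6.62N\lambda$, so $\theta=\mathcal O(\varepsilon\lambda)$. Set
\begin{gather*}
g=\lceil\eta^{-3}\rceil,\quad d=2g+4,\quad\gamma=\rho^\eta,\quad B=gN\theta/\eta,\\
M_0=g\lambda/\eta,\qquad M=M_0+\lambda+T\theta,
\end{gather*}
and let $\psi_k=\phi_k/B+\phi'_k/M_0$.

\emph{The plan.} Form $J'=\lfloor J/(g+2)\rfloor$ teams, each with between $g+2$ and $2g+3$ members. Give each team its own unguarded \emph{home} arm, held from the start. Call the other unguarded arms \emph{work} arms. Independently assign each work arm to at most one team, choosing each team with probability $\kappa=(1-\eta)g/N$. Note that $1-\mathcal O(\eta)\le J'\kappa\le1$.

For each work arm $k$, the planner runs a separate copy of a socially optimal policy. The copy uses the successive real samples of arm $k$ and simulates all other arms from the prior. Let $X_k(t)=1$ if this copy pulls $k$ at its step $t$. We call this a \emph{request}. The processes $(\mu_k,X_k)$ are independent across $k$, and each has the same law as under the optimal policy. In particular, $\sum_k\E X_k(t)\le N$.

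A team executes steps $0,1,\dots$ in order. It serves the requests of a step in order of arm index, $g$ per slot, using at least one slot per step. Spare members sit on the home arm.

If the total $\psi$ of its work arms exceeds $1$ at the start of a slot, the team \emph{freezes}. It then holds the work arms pulled in the previous slot, together with a work arm of largest $\psi_k$. From then on it pulls only held arms, of which there are at most $g+2$. The arms that are not held are either all in their prior states, or all unchanged since a time when their total $\psi$ was at most $1$. In both cases (P1) and (P2) hold.

\emph{Output.} Fix a work arm $k$ and a team, and consider the request processes without freezing. Let $R_s$ count the step-$s$ requests of the team's work arms other than $k$. It is a sum of independent indicators with mean at most $(1-\eta)g$. By Chebyshev's inequality,
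\[
\E\lfloor R_s/g\rfloor\le\sum_{i\ge1}\frac1{g(i-1+\eta)^2}=\mathcal O(\eta).
\]
Step $t$ ends no later than slot $D_t=t+\sum_{s\le t}\lfloor R_s/g\rfloor$.

Order the pulls of these other arms by step and then by index. Let $\mathcal E_t$ be the event that their total $\psi$ is at most $1/2$ initially and after every pull through step $t$. Stop at the first violation, and apply Lemma~\ref{lem:potential}(a) and Markov's inequality. This gives
\begin{align*}
\Prb(\mathcal E_t^c)&\le2g\Big[\frac\theta B+\frac\lambda{M_0}+(t+1)\Big(\frac cB+\frac{b\lambda}{M_0}\Big)\Big]\\
&=\mathcal O\big(\eta(1+t/T)\big).
\end{align*}
The pair $(D_t,\mathcal E_t)$ is independent of arm $k$'s process and of its assignment.

Suppose that $k$ is assigned to the team, that $X_k(t)=1$, and that $\mathcal E_t$ occurs. If the request is served before any freeze, credit it to the slot in which it is served. That slot is at most $D_t$. Otherwise the team froze while the other arms had total $\psi$ at most $1/2$. Then $\psi_k$ was the largest, so $k$ is held and is pulled in slot $D_t$. Credit the request to that slot. Since $D_t$ is strictly increasing, distinct requests of arm $k$ receive distinct slots.

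We have $1-\gamma=\mathcal O(\eta/T)$ and $1-\beta\le2/T$. Also,
\[
\rho^{-t}\beta^{D_t}\one_{\mathcal E_t}\ge1-(1-\gamma)t-(1-\beta)(D_t-t)-\one_{\mathcal E_t^c}.
\]
Let $w_t=\sum_{k\text{ work}}\E[\mu_kX_k(t)]$. Averaging over the assignment, we obtain
\[
\frac{\E\sum_jQ_j}{1-\beta}\ge J'\kappa\sum_t\rho^tw_t\big(1-\mathcal O(\eta)(1+t/T)\big).
\]
There are at most $N$ guarded and home arms in total, so $(1-\rho)\sum_t\rho^tw_t\ge V^*-2N\theta$. By \eqref{eq:slot} applied to $\phi'$, we have $w_t\le N\lambda(2+5t/T)$. Hence $(1-\rho)\sum_t\rho^tw_t(1+t/T)=\mathcal O(V^*)$. We may therefore fix an assignment with
\begin{equation}\label{eq:output}
\frac{1-\rho}{1-\beta}\sum_jQ_j\ge(1-\mathcal O(\eta))V^*.
\end{equation}

\emph{Incentives.} A team pulls fewer than $d$ arms per slot. So \eqref{eq:slot} gives $Q_j\le d\theta+N\theta+cdT=\mathcal O(g\varepsilon)V^*$. With \eqref{eq:output}, this yields $\sum_{i\ne j}Q_i\ge V^*/2$ for small $\eta_0$ and $c_0$.

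Concavity of $x\mapsto1-\rho^x$ gives $\omega\ge\eta/(1+\eta)$. The left side of \eqref{eq:C2} is thus $\Omega(\eta\lambda)$. The right side is $\mathcal O(g^2\varepsilon\lambda/\eta)=\mathcal O(\varepsilon\eta^{-7}\lambda)$. So \eqref{eq:C2} holds for small $c_0$. Condition \eqref{eq:C1} holds as well, because $\beta/(1-\beta)\ge T/3$ and $d/T+d^2/N=\mathcal O(\varepsilon\eta^{-6})$.

Lemma~\ref{lem:enforce} and \eqref{eq:output} now give the required equilibrium. The last claim of the theorem holds because $\varepsilon\le1/R$ by Proposition~\ref{prop:secure}. \qed

\subsection{Proof of Theorem~\ref{thm:correlated}}

Let $h=\lceil(N^2\ln N)^{1/3}\rceil$, $\rho=h/N$, $q=2\ln N/h$ and $x=\lceil8\rho h\rceil$. For large $N$ we have $\rho,q\le1/2$ and $x\le h$. There are three kinds of arms:
\begin{itemize}
\item $x$ \emph{sure} arms of mean $1$;
\item $N$ \emph{keys}, each independently of mean $1$ with probability $q$ and $0$ otherwise;
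\item for each set of keys, a \emph{cluster} of $N$ arms. These have mean $1$ if that set is exactly the set of good keys, and $0$ otherwise.
\end{itemize}
Pulling all keys and then the right cluster shows that $V^*\ge\rho N=h$.

Fix a mechanism and an equilibrium of welfare $U$. Let $F$ be the event that at most $h$ keys are left unpulled in slot $0$. It is independent of the means. On $F$, at most $h$ players choose sure arms in slot $0$. A player that deviates to a uniformly random sure arm then wins with probability at least $x/(x+h)\ge4\rho$. Every equilibrium payoff is therefore at least $4\rho(1-\rho)\Prb(F)$, and
\[
U\ge2\rho N\,\Prb(F).
\]

Now fix all coins so that $F$ fails, and condition on the keys pulled in slot $0$. Each cluster is the right one with probability at most $(1-q)^h\le N^{-2}$. At most $N$ clusters are tried in slot $0$. If they all fail, a fixed set of at most $N$ clusters is tried in slot $1$. So clusters contribute at most $N\cdot2N\cdot N^{-2}=2$ to the expected reward in slot $1$.

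In slot $0$, clusters contribute at most $1$. In any slot, sure arms and keys contribute at most $x+Nq$. Therefore
\[
U\le x+Nq+2+\rho N\,\Prb(F)+\rho^2N.
\]
The two bounds give $U\le2(x+Nq+2+\rho^2N)=\mathcal O(h^2/N)$. The loss is $\Omega(N/h)$. \qed

\subsection{Proof of Proposition~\ref{prop:blind}}

Apply Lemma~\ref{lem:solo} to all arms with $J=N$, $\beta=\rho$ and $B=\infty$. Then $\sum_jQ_j\ge N\lambda$, while \eqref{eq:slot} gives $V^*\le3N\lambda$. Ask each player $j$ to follow an optimal single-player policy on $\mathbb K_j$, of value $G_j\ge Q_j$. Welfare is at least $V^*/3$.

In the given equilibrium, some player earns at most $\varepsilon_0V^*/N$. The others' strategies hold it to this amount whatever it does. By symmetry, they can be used against any player.

If player $j$ first leaves $\mathbb K_j$ in slot $t$, the planner tells the others to start these strategies afresh in slot $t+1$. For arms in $\mathbb K_j$, they use fictitious rewards, which the planner generates from a new draw of the prior. A lone player on $\mathbb K_j$ could simulate all of this. So $j$'s total payoff from $\mathbb K_j$ is at most $G_j$.

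Outside $\mathbb K_j$, slot $t$ contributes at most $(1-\rho)\max_km_k(0)$. In that slot, $j$ sees one of five outcomes: it is alone with either reward, it wins a collision with either reward, or it loses. As in Appendix~E, fix a guess of the outcome. The continuation is then a strategy in a fresh copy of the game, with the fictitious means on $\mathbb K_j$ and the true means elsewhere. It earns at most $\varepsilon_0V^*/N$ outside $\mathbb K_j$. Summing over the five guesses gives the bound.

Finally, staying on one arm secures $\max_km_k(0)/N$ in the game without a planner. If all prior means are equal, Lemma~\ref{lem:static}(a) secures $(1-\rho)\max_km_k(0)/2$ from slot $0$ alone. Each of these amounts is at most $\varepsilon_0V^*/N$, which gives the last claim. \qed

\end{document}
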